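# Combinatorial Semi-Bandit without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits with a non-linear reward, probabilistically triggered arms, and only an approximate offline oracle. Known $\sqrt T$ regret bounds for general oracles assume that the reward is monotone in the arm distributions. We show that this assumption can be dropped when the arms are independent and the player has some way to trigger each of them. For any bounded reward and finitely many outcomes per arm, our algorithm achieves $\tilde O(\sqrt T)$ distribution-independent regret, polylogarithmic distribution-dependent regret, and $\tilde O(V^{1/3}T^{2/3}+\sqrt T)$ regret under variation $V$. The bounds and the number of oracle calls are polynomial in the number of arms. For Bernoulli arms, a second algorithm achieves $\tilde O(B\sqrt{mKT})$ regret up to lower-order terms, where $m$ is the number of arms, $K$ bounds the number of arms an action can trigger, and $B$ is the smoothness constant. This is the minimax rate of the monotone case. If either of our two conditions is removed, $\sqrt T$ regret can require exponentially many oracle calls.

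## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem [Auer et al., 2002a], a player repeatedly chooses one of $m$ arms with unknown reward distributions and sees the reward of that arm only. The standard way to balance exploration and exploitation is optimism: act as if every arm were as good as the data allow.

In a combinatorial multi-armed bandit (CMAB), an action triggers a possibly random set of arms, reveals their outcomes, and earns a possibly non-linear reward [Chen et al., 2013, 2016b]. Finding the best action is often NP-hard even for known distributions, so the player is given an offline approximation oracle. The framework turns this oracle into an online algorithm. CUCB passes upper confidence bounds to the oracle and has regret $\tilde O(B\sqrt{mKT})$ [Wang and Chen, 2017]. Chen et al. [2021] extend the approach to non-stationary environments.

These results assume *monotonicity*: raising the mean of an arm never lowers the reward of an action. Monotonicity tells the player which point of the confidence region is the optimistic one, and many problems lack it. In competitive influence maximization, a stronger edge may help either side. Other examples are probing with a non-monotone submodular objective, and selecting items whose random total should fall in a target range.

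Zuo et al. [2022] face this difficulty for competitive influence maximization, and their three algorithms illustrate the available options. Thompson sampling gives a Bayesian guarantee. Optimism needs a stronger *joint oracle*, which optimizes over actions and parameters together. Explore-then-commit uses the standard oracle, but has regret $T^{2/3}$. We ask whether the standard oracle suffices for $\sqrt T$ regret on every instance. For independent arms that can each be triggered, it does. Our contributions are the following.

**1.** We design the algorithm $\mathsf{CBoot}$ for arbitrary rewards in $[0,R]$ and arms with $d$ possible outcomes. The leading terms of its regret are $\tilde O(Rd\sqrt{mKT})$ and $\tilde O(R^2d^2mK/\Delta_{\min})$, and it makes $\tilde O(T)$ oracle calls. With restarts, it has the optimal dependence on $V$ and $T$ in the dynamic case. To our knowledge, these are the first such bounds for a general approximation oracle without monotonicity.

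**2.** For Bernoulli arms, we design the algorithm $\mathsf{CTrack}$, whose regret has the leading term $\tilde O(B\sqrt{mKT})$. This matches both CUCB and the lower bound for monotone problems.

**3.** We show that each of our two assumptions is needed. Without a way to trigger the arms, a player with subexponentially many oracle calls can suffer linear regret. If the expected reward is only a smooth function of the means, such a player can suffer regret $\Omega(T^{2/3})$.

### 1.1 Related works

**Combinatorial semi-bandit.** Monotonicity is assumed in the CUCB analyses cited above and, in the form of stochastic dominance, by Chen et al. [2016a]. Agarwal et al. [2024] obtain $\sqrt T$ regret for adaptive stochastic optimization over independent variables, and Hu and Ghuge [2026] obtain near-optimal bounds. Their model is the closest to ours, and both papers require monotone problems. Liu et al. [2024] avoid monotonicity by assuming a joint oracle. Nie et al. [2023] adapt robust offline algorithms to full-bandit feedback with regret $T^{2/3}$.

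**Randomized exploration.** Combinatorial Thompson sampling does not need monotonicity, but it can have linear regret with an approximation oracle [Wang and Chen, 2018], and its regret can be exponential in the action size [Zhang and Combes, 2021]. Remedies are known for special oracles [Perrault, 2022] and for linear rewards [Zhang and Combes, 2024]. Our first algorithm uses three known ideas: exploring by resampling [Baransi et al., 2014; Kveton et al., 2019], inflating the variance by the dimension [Agrawal and Goyal, 2013], and keeping the best of several samples [Agrawal and Jia, 2017]. Its analysis starts from the optimistic bias of sample average approximation [Mak et al., 1999].

**Online learning with approximation oracles.** For linear rewards, Kakade et al. [2009], Garber [2017] and Hazan et al. [2018] use an inner loop of oracle calls to build a good mixture of actions. Our second algorithm has an inner loop of this kind. Its outer loop follows the pattern of approachability [Blackwell, 1956], with a potential related to two-sided exponentiated gradient [Kivinen and Warmuth, 1997].

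**Non-stationary bandits.** Besbes et al. [2014] prove the lower bound $\Omega((mV)^{1/3}T^{2/3})$ for MAB. Chen et al. [2021] match its dependence on $m$, $V$ and $T$ for monotone CMAB with known $V$. The parameter-free reduction of Wei and Luo [2021] takes an optimistic base algorithm as its input, so it does not address how to obtain optimism from an oracle.

## 2 Model

There are $m\ge2$ base arms and $T\ge m$ rounds. In round $t$, arm $i$ has an outcome $X_i^{(t)}$ in a set of size $d\ge 2$, with unknown distribution $\mu_{i,t}$. The vectors $\boldsymbol\mu_t=(\mu_{1,t},\dots,\mu_{m,t})$ are fixed in advance, and their variation is
$$V=\sum_{t=2}^T\max_i\|\mu_{i,t}-\mu_{i,t-1}\|_{\rm TV}.$$
In the *stationary case* $V=0$, and we write $\boldsymbol\mu$. For Bernoulli arms we identify a distribution with its mean.

An action $S$ from a finite set $\mathbb S$ triggers arms one at a time, each at most once. It may choose the next arm using the outcomes seen so far and private coins. When it stops, it receives a reward in $[0,R]$ that is an **arbitrary** function of these outcomes and coins. The player observes the triggered set $\tau_t$ and its outcomes. This covers fixed subsets of arms, cascading bandits, independent cascades, and adaptive probing policies.

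**Assumption 1 (Independence).** The outcomes $X_i^{(t)}$ are mutually independent.

Let $r_S(\boldsymbol\mu)$ be the expected reward of $S$, and let $\mathrm{opt}_{\boldsymbol\mu}=\max_S r_S(\boldsymbol\mu)$. Let $p_i^{\boldsymbol\mu,S}$ be the probability that $S$ triggers $i$. Let $\tilde S$ be the set of arms that $S$ can ever trigger, and let $K=\max_S|\tilde S|$.

**Assumption 2 (Coverage).** The player knows a distribution $S^{\rm cov}$ over actions that triggers each arm with probability at least $1/C$.

If each arm is surely triggered by some known action, then $C\le m$. The constant $C$ will appear only in additive terms.

Assumption 1 has three consequences. First, $r_S(\boldsymbol\mu)$ is affine in each $\mu_i$ and depends only on the arms in $\tilde S$. Second, whether $i$ is triggered is independent of $X_i$. Third, for all $\boldsymbol\mu,\boldsymbol\mu'$, $S$ and $j$,
$$|r_S(\boldsymbol\mu)-r_S(\boldsymbol\mu')|\le B\sum_i p_i^{\boldsymbol\mu,S}\|\mu_i-\mu_i'\|_{\rm TV},\tag{1}$$
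$$|p_j^{\boldsymbol\mu,S}-p_j^{\boldsymbol\mu',S}|\le \sum_i p_i^{\boldsymbol\mu,S}\|\mu_i-\mu_i'\|_{\rm TV},\tag{2}$$
with $B=R$. To see this, couple each $X_i$ optimally with $X_i'$. The two runs of $S$ agree unless the first one triggers an arm with $X_i\ne X_i'$. Inequality (1) is the triggering probability modulated (TPM) smoothness of Wang and Chen [2017]. From now on, $B\le R$ is any known constant for which it holds.

The player has an $(\alpha,\beta)$-approximation oracle $\mathsf O$. On input $\boldsymbol\mu$, it returns an action $S$ with $\Pr\{r_S(\boldsymbol\mu)\ge\alpha\,\mathrm{opt}_{\boldsymbol\mu}\}\ge\beta$. The player can also evaluate $r_S(\boldsymbol\mu)$ for a given $S$ and $\boldsymbol\mu$. We treat evaluation as exact. Simulating $S$ polynomially many times gives accuracy $R/T^2$ with high probability, which changes our bounds by $O(R)$.

**Definition 1 (Regret).**
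$$\mathrm{Reg}=\alpha\sum_{t=1}^T\mathrm{opt}_{\boldsymbol\mu_t}-\mathbb E\sum_{t=1}^T r_{S_t}(\boldsymbol\mu_t).$$

This is at least the usual $(\alpha,\beta)$-approximation regret, whose benchmark has the factor $\alpha\beta$. In the stationary case, $\Delta_{\min}$ is the smallest positive value of $\alpha\,\mathrm{opt}_{\boldsymbol\mu}-r_S(\boldsymbol\mu)$.

We write $h^2(a,b)=\sum_x(\sqrt{a(x)}-\sqrt{b(x)})^2$ for the squared Hellinger distance, so that $\|a-b\|_{\rm TV}\le h(a,b)$. For a large universal constant $\kappa$, we set
$$\iota=\kappa\ln(mdT/\beta),\qquad \lambda=\lceil 9Kd\iota\rceil,\qquad \Lambda=8d\iota\lambda .$$
The notation $\tilde O$ hides powers of $\iota$.

## 3 General Algorithm for Non-monotone CMAB

We first show how to obtain an optimistic action from the standard oracle. We then give the online algorithm and its regret bounds, and finally examine the assumptions. All proofs are in the appendix.

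### 3.1 Optimism from a standard oracle

The subroutine $\mathsf{Boot}$ draws synthetic data sets that are $\lambda$ times smaller than the real one. It calls the oracle on each of them and keeps the answer that looks best.

> **Algorithm 1: $\mathsf{Boot}$**
>
> **Input:** accuracy $\varepsilon\in[1/T,1]$. Each arm $i$ either has $n_i\ge\lambda$ samples with empirical distribution $\hat\mu_i$, or is *pinned* to a given distribution.
>
> 1. For each unpinned arm, set $\bar\mu_i(x)=\dfrac{n_i\hat\mu_i(x)+\iota}{n_i+d\iota}$ and $s_i=\lfloor n_i/\lambda\rfloor$.
> 2. Repeat independently $G=\lceil 3\iota/(\beta\varepsilon^2)\rceil$ times:
>    - For each unpinned arm, let $\tilde\mu_i$ be the empirical distribution of $s_i$ independent draws from $\bar\mu_i$. For each pinned arm, let $\tilde\mu_i$ be its pinned value.
>    - Compute $S=\mathsf O(\tilde{\boldsymbol\mu})$.
> 3. Return the pair $(S,\tilde{\boldsymbol\mu})$ with the largest $r_S(\tilde{\boldsymbol\mu})$.

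We call the input *accurate for* $\boldsymbol\nu$ if every pinned arm is pinned to $\nu_i$, and every other arm satisfies $|\sqrt{\hat\mu_i(x)}-\sqrt{\nu_i(x)}|\le\sqrt{\iota/n_i}$ for all $x$.

**Lemma 1 (Optimism).** *If the input is accurate for $\boldsymbol\nu$, then with probability $1-O(T^{-5})$ the output satisfies*
$$r_S(\tilde{\boldsymbol\mu})\ge\alpha\,\mathrm{opt}_{\boldsymbol\nu}-\varepsilon R,\qquad h^2(\tilde\mu_i,\nu_i)\le\Lambda/n_i\quad\text{for every unpinned } i.$$

The idea is as follows. Let $S^*$ be optimal for $\boldsymbol\nu$, and imagine drawing the synthetic data from $\boldsymbol\nu$ itself. Since $r_{S^*}$ is affine in each arm, $r_{S^*}(\tilde{\boldsymbol\mu})$ would have mean exactly $\mathrm{opt}_{\boldsymbol\nu}$. It would therefore be nearly that large with noticeable probability. On the at most $K$ arms that matter to $S^*$, the synthetic data set is too small to distinguish $\bar{\boldsymbol\mu}$ from $\boldsymbol\nu$ reliably, so the same is true of the actual draws. The player never needs to know in which direction an arm should be moved.

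### 3.2 Regret in the stationary and dynamic cases

Both of our online algorithms start with the same *initialization*. They play $S^{\rm cov}$ for $\lceil4C\lambda\rceil$ rounds and store the first $\lambda$ samples of each arm. In the unlikely event that an arm has fewer samples, they pad it with arbitrary values.

> **Algorithm 2: $\mathsf{CBoot}$**
>
> Run the initialization. Then, in each round:
>
> 1. Let $n_i$ be the largest number of the form $2^j\lambda$ that does not exceed the number of stored samples of arm $i$.
> 2. If this is the first such round or some $n_i$ has changed, call $\mathsf{Boot}$ with $\varepsilon=\sqrt{m/T}$ on the first $n_i$ samples of each arm.
> 3. Play the action most recently returned, and store the observed outcomes.

**Theorem 1 (Regret of $\mathsf{CBoot}$).** *In the stationary case, $\mathsf{CBoot}$ makes $\tilde O(T/\beta)$ oracle calls and has*
$$\mathrm{Reg}=\tilde O\left(\min\left\{Rd\sqrt{mKT},\ \frac{R^2d^2mK}{\Delta_{\min}}\right\}+RdCK\right).$$

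As an example, take competitive influence maximization with $n$ nodes, $m$ independent edges, a fixed competitor, and edge-level feedback. Here $R\le n$, and seeding a uniformly random node gives $C\le n$. Any offline approximation algorithm therefore yields regret $\tilde O(nm\sqrt T+n^2m)$.

**Theorem 2 (Dynamic case).** *Restart $\mathsf{CBoot}$ every $w=\min\{T,\lceil(d^2m)^{1/3}(T/V)^{2/3}\rceil\}$ rounds, keeping $\iota$, $\lambda$ and $\varepsilon$ unchanged. Then*
$$\mathrm{Reg}=\tilde O\left(BK(d^2mV)^{1/3}T^{2/3}+(BdK+R)\sqrt{mT}+RdCK\big(1+V^{2/3}T^{1/3}\big)\right).$$

The first term matches the lower bound of Besbes et al. [2014] in $m$, $V$ and $T$. The last term is of lower order when $V=o(T)$.

### 3.3 Necessity of the assumptions

In monotone problems, CUCB needs neither of our assumptions. The next theorem shows that this changes without monotonicity. We call a player *black-box* if it plays and evaluates only actions that it was given or that the oracle has returned.

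**Theorem 3.** *The following hold for every black-box player, with rewards in $[0,1]$ and an exact oracle.*

*(a) Drop Assumption 2. If the player makes at most $2^{m-1}$ oracle calls, then $\mathrm{Reg}\ge T/4$ on some stationary instance with independent Bernoulli arms.*

*(b) Keep Assumption 2 with $C=1$, but let $r_S$ be any function of the Bernoulli means that satisfies (1) with $B=1/m$. If the player makes at most $e^{m/16}/4$ oracle calls, then $\mathrm{Reg}\ge T^{2/3}/32$ on some stationary instance.*

Part (b) concerns the usual mean-based formulation of CMAB, where arms may be dependent and $r_S$ need not be affine in each mean. There $B\sqrt{mKT}\le\sqrt T$, so monotone instances with the same parameters have regret $\tilde O(\sqrt T)$. Appendix A.3 shows that Assumption 2 can be weakened to allow arms that are hard to trigger.

## 4 Nearly Optimal Algorithm for Bernoulli Arms

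$\mathsf{Boot}$ perturbs each arm by about $\sqrt K$ confidence radii, and this factor enters the regret. We now remove it from the leading term. Throughout this section, the arms are Bernoulli and stationary.

The perturbation is cheap on arms that have few samples or are almost deterministic, so we keep it there. On the other arms, which we call *heavy*, the confidence box is so small that every $r_S$ is almost linear on it. Optimism then needs to hold only on average. If the points given to the oracle average to the true means, the optimal action is valued correctly on average, whatever the signs of its gradient.

The algorithm records in a vector $u$ how far its past queries lag behind fresh estimates of the means. An inner gradient loop then balances two goals: reducing this lag, and avoiding points where the oracle's answer is overvalued. Replaying earlier actions supplies fresh samples of every heavy arm. The parameters are
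$$\rho=T^{-3/10},\quad n_0=\lceil20T^{4/5}\rceil,\quad L=\lceil T^{1/5}\ln T\rceil,\quad J=\lceil\rho^{-2}\rceil,\quad \eta=L\sqrt{\frac K{mT}},$$
and the potential is $\phi(x)=B\ln(1+\rho\cosh x)$.

> **Algorithm 3: $\mathsf{CTrack}$**
>
> Run the initialization and set $u=0\in\mathbb R^m$. For batches $k=1,2,\dots$:
>
> 1. Arm $i$ is *heavy* if it has at least $n_0$ stored samples and the mean $c_i$ of the first $n_0$ lies in $[2\rho,1-2\rho]$. Let $H$ be the set of heavy arms. Set $\Theta=\prod_{i\in H}[c_i-2\rho,c_i+2\rho]$ and $v=(\phi'(u_i))_{i\in H}$.
> 2. Set $\theta^1=(c_i)_{i\in H}$. For $j=1,\dots,J$:
>    - Call $\mathsf{Boot}$ with $\varepsilon=\rho^2$, pinning the heavy arms to $\theta^j$ and using all stored samples of the other arms. Let $(S^j,\tilde{\boldsymbol\mu}^j)$ be the output.
>    - Set $g^j=(\partial_i r_{S^j}(\tilde{\boldsymbol\mu}^j))_{i\in H}$.
>    - Let $\theta^{j+1}$ be the projection of $\theta^j-\frac{2\rho}{B\sqrt J}(g^j-v)$ onto $\Theta$.
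> 3. Let $Q_k$ be uniform on $S^1,\dots,S^J$, and let $\bar\theta=\frac1J\sum_{j\le J}\theta^j$.
> 4. Play $L$ independent draws from $Q_k$ and store the outcomes. Then play $L$ independent draws from $\frac1k\sum_{l\le k}Q_l$ without storing the outcomes.
> 5. For $i\in H$, let $Y_i$ be the mean observed outcome of $i$ in these $2L$ rounds, or $c_i$ if there is none. Set $u_i\leftarrow u_i+\eta(Y_i-\bar\theta_i)$.

Each partial derivative in Step 2 is the difference of two evaluations of $r_{S^j}$.

**Theorem 4 (Regret of $\mathsf{CTrack}$).** *$\mathsf{CTrack}$ makes $\tilde O(T^{13/5}/\beta)$ oracle calls and has*
$$\mathrm{Reg}=O\big(B\sqrt{mKT}\,\ln^2T\big)+\tilde O\big(Rm^2T^{2/5}+RCK\big).$$

The first term dominates once $T$ exceeds a polynomial in $m$, $C$ and $R/B$, and it is optimal up to logarithmic factors. To see this, split the arms into $K$ groups of size $m/K\ge2$. Let an action pick one arm from each group and earn $B$ times the sum of their outcomes. Draw the groups independently from the hard distribution of Auer et al. [2002b]. Each group then contributes regret $\Omega(B\sqrt{mT/K})$, for a total of $\Omega(B\sqrt{mKT})$. These instances are linear and monotone, so dropping monotonicity does not change the minimax rate.

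## 5 Conclusion and Further Works

For independent arms that can each be triggered, any offline approximation algorithm yields an online algorithm with $\sqrt T$ regret, for every bounded reward. For Bernoulli arms, the minimax rate is that of the monotone case.

Several questions remain. When only the range $R$ is bounded, we do not know whether the factor $\sqrt K$ in Theorem 1 can be removed with polynomially many oracle calls. It would be useful to reduce the lower-order terms and the oracle calls of $\mathsf{CTrack}$, and to extend it beyond Bernoulli arms. Continuous outcomes are not covered, because an arbitrary oracle may overfit a finite sample.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Fundamental tools

**Proposition 1.** *Let $Z_1,\dots,Z_n$, with $n\le T$, be adapted $\{0,1\}$-valued variables with conditional means $q_1,\dots,q_n$. Put $Z=\sum_jZ_j$ and $q=\sum_jq_j$. Then $|\sqrt Z-\sqrt q|\le\sqrt\iota$ with probability at least $1-(mdT/\beta)^{-10}$.*

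*Proof.* For $b\in[n]$ and $x\ge1$, the inequality of Freedman [1975] gives
$$\Pr\{|Z-q|>\sqrt{2bx}+x,\ q\le b\}\le2e^{-x}.$$
By a union bound over $b$, with probability at least $1-2Te^{-x}$ we have
$$|Z-q|\le\sqrt{2(q+1)x}+x\le\sqrt{2qx}+3x.$$
If $\sqrt Z+\sqrt q\ge\sqrt x$, dividing by this sum gives $|\sqrt Z-\sqrt q|\le5\sqrt x$. Otherwise the same bound is immediate. Take $x=\iota/25$. ∎

Two consequences hold together with probability $1-O(T^{-5})$. First, the initialization needs no padding, since $\sqrt{4\lambda}-\sqrt\iota\ge\sqrt\lambda$. Second, for all $i$ and $n$, the first $n$ stored samples of arm $i$ are accurate for the average of $\mu_{i,t}$ over the rounds that supplied them. This uses the fact that the decision to trigger an arm is made before its outcome is seen. In the stationary case the average is $\mu_i$.

The next lemma is a form of the known subadditivity of the Hellinger distance. We include a proof for completeness.

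**Lemma 2.** *For any $S,\boldsymbol\mu,\boldsymbol\mu'$, let $h_i=h(\mu_i,\mu_i')$ and $\Gamma=\sum_ip_i^{\boldsymbol\mu,S}h_i^2$. Then $|r_S(\boldsymbol\mu)-r_S(\boldsymbol\mu')|\le4R\sqrt\Gamma$.*

*Proof.* Run $S$ under $\boldsymbol\mu$, let $\tau$ be the triggered set, and put $y_i=\sqrt{\mu_i'(X_i)/\mu_i(X_i)}-1$. The likelihood ratio of the run is $W=\prod_{i\in\tau}(1+y_i)^2$. The total variation distance between the laws of the two runs is $\mathbb E(1-W)_+$. We claim that
$$(1-W)_+\le2\Big|\sum_{i\in\tau}y_i\Big|+4\sum_{i\in\tau}y_i^2 .$$
If some $y_i<-1/2$ with $i\in\tau$, the right side exceeds $1$. Otherwise the claim follows from $W\ge1+\ln W$ and $\ln(1+y)\ge y-y^2$.

We have $\mathbb Ey_i=-h_i^2/2$ and $\mathbb Ey_i^2\le h_i^2$. In the order of triggering, $\sum_{i\in\tau}(y_i+h_i^2/2)$ is a martingale with second moment at most $\Gamma$. Hence $\mathbb E|\sum_{i\in\tau}y_i|\le\sqrt\Gamma+\Gamma/2$. Also $\mathbb E\sum_{i\in\tau}y_i^2\le\Gamma$. The distance is therefore at most $\min\{1,2\sqrt\Gamma+5\Gamma\}\le4\sqrt\Gamma$. ∎

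### A.2 Proof of Lemma 1

**Change of measure.** Fix an unpinned arm and omit its index. Put $a=\iota/n$ and $b(x)=\hat\mu(x)+a$, so that $\bar\mu=b/(1+da)$. Accuracy gives $|\nu(x)-b(x)|\le2\sqrt{a\hat\mu(x)}+2a$, and hence $(\nu(x)-b(x))^2\le8a\,b(x)$. Therefore
$$\sum_x\frac{\nu(x)^2}{\bar\mu(x)}=(1+da)\left(1-da+\sum_x\frac{(\nu(x)-b(x))^2}{b(x)}\right)\le e^{9d\iota/n}.\tag{3}$$

Let $S^*$ be optimal for $\boldsymbol\nu$. Consider the synthetic draws of one repetition on the unpinned arms of $\tilde S^*$. Let $\bar P$ be their actual law, and let $P$ be their law when each $\bar\mu_i$ is replaced by $\nu_i$. By independence, (3), and $s_i\le n_i/\lambda$,
$$\mathbb E_{\bar P}\big[(dP/d\bar P)^2\big]\le e^{9Kd\iota/\lambda}\le e .$$

**Optimism.** Under $P$, the $\tilde\mu_i$ for $i\in\tilde S^*$ are independent with means $\nu_i$. Since $r_{S^*}$ is affine in each of them, $\mathbb E_P\,r_{S^*}(\tilde{\boldsymbol\mu})=\mathrm{opt}_{\boldsymbol\nu}$. Let
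$$A=\{r_{S^*}(\tilde{\boldsymbol\mu})\ge\mathrm{opt}_{\boldsymbol\nu}-\varepsilon R\}.$$
If $\mathrm{opt}_{\boldsymbol\nu}\le\varepsilon R$, then $P(A)=1$. Otherwise $\mathrm{opt}_{\boldsymbol\nu}\le R\,P(A)+\mathrm{opt}_{\boldsymbol\nu}-\varepsilon R$. In both cases $P(A)\ge\varepsilon$, and the Cauchy–Schwarz inequality gives $\bar P(A)\ge\varepsilon^2/e$.

In each repetition, $A$ occurs and the oracle succeeds with probability at least $\beta\varepsilon^2/e$. With probability at least $1-e^{-\iota}$, this happens in some repetition. That repetition has
$$r_S(\tilde{\boldsymbol\mu})\ge\alpha\, r_{S^*}(\tilde{\boldsymbol\mu})\ge\alpha\,\mathrm{opt}_{\boldsymbol\nu}-\varepsilon R,$$
and the returned pair has at least this value.

**Closeness.** Apply Proposition 1 to every repetition, arm and outcome. With probability $1-O(T^{-5})$, all repetitions satisfy
$$h^2(\tilde\mu_i,\bar\mu_i)\le d\iota/s_i\le2d\iota\lambda/n_i.$$
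The squared Hellinger distance is at most the $\chi^2$ divergence. Since $9d\iota/n_i\le1$, inequality (3) gives
$$h^2(\nu_i,\bar\mu_i)\le e^{9d\iota/n_i}-1\le18d\iota/n_i\le2d\iota\lambda/n_i.$$
The triangle inequality yields $h^2(\tilde\mu_i,\nu_i)\le\Lambda/n_i$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $n_{i,t}$ be the value of $n_i$ in round $t$. All sums below run over the rounds after the initialization. Since $n_{i,t}$ is at least half the number of stored samples,
$$\mathbb E\sum_t\sum_i\frac{p_i^{\boldsymbol\mu_t,S_t}}{n_{i,t}}=\mathbb E\sum_t\sum_{i\in\tau_t}\frac1{n_{i,t}}\le2m(1+\ln T).\tag{4}$$
With probability $1-O(T^{-3})$, all inputs to $\mathsf{Boot}$ are accurate and all outputs satisfy Lemma 1. We call this the good event.

**Proof of Theorem 1.** There are at most $1+m\log_2T$ calls to $\mathsf{Boot}$. Each makes $O(\iota T/(\beta m))$ oracle calls, which gives the stated total.

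Let $\Delta_t=(\alpha\,\mathrm{opt}_{\boldsymbol\mu}-r_{S_t}(\boldsymbol\mu))_+$. On the good event, Lemmas 1 and 2 give
$$\Delta_t\le\varepsilon R+4R\sqrt{\Lambda\sum_ip_i^{\boldsymbol\mu,S_t}/n_{i,t}} .$$
Square this, and use (4) and $\varepsilon^2T=m$:
$$\Sigma:=\mathbb E\sum_t\Delta_t^2=O(R^2\Lambda m\ln T)=\tilde O(R^2d^2mK).$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\Delta_t\le\sqrt{T\Sigma}$. Since $\Delta_t\le\Delta_t^2/\Delta_{\min}$, we also have $\mathbb E\sum_t\Delta_t\le\Sigma/\Delta_{\min}$. The initialization costs at most $R\lceil4C\lambda\rceil=\tilde O(RdCK)$. ∎

**Proof of Theorem 2.** Consider a block $I$ between restarts, with variation $V_I$. On the good event, each input to $\mathsf{Boot}$ is accurate for a vector $\boldsymbol\nu$ whose coordinates are averages of $\mu_{i,s}$ over rounds $s\in I$. Thus $\|\nu_i-\mu_{i,t}\|_{\rm TV}\le V_I$ for all $t\in I$, and (1) gives $\mathrm{opt}_{\boldsymbol\nu}\ge\mathrm{opt}_{\boldsymbol\mu_t}-BKV_I$. By Lemma 1 and a second use of (1),
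$$\alpha\,\mathrm{opt}_{\boldsymbol\mu_t}-r_{S_t}(\boldsymbol\mu_t)\le\varepsilon R+2BKV_I+B\sum_ip_i^{\boldsymbol\mu_t,S_t}\sqrt{\Lambda/n_{i,t}} .$$
By the Cauchy–Schwarz inequality and (4), the expected sum of the last term over $I$ is at most
$$B\sqrt{\Lambda\cdot Kw\cdot2m(1+\ln T)}=\tilde O(BdK\sqrt{mw}).$$
There are at most $2T/w$ blocks. Including their initializations,
$$\mathrm{Reg}=\tilde O\big(R\sqrt{mT}+BKwV+BdKT\sqrt{m/w}+RdCK\,T/w\big).$$
Substituting $w$ proves the theorem. ∎

**Weaker coverage.** In the stationary case, suppose only that $S^{\rm cov}$ triggers each arm $i$ with probability at least $p_i^{\boldsymbol\mu,S^*}/C$, where $S^*$ is optimal. Initialize for $T_0$ rounds without padding. Pin any arm with fewer than $\lambda$ samples to an arbitrary value, and call $\mathsf{Boot}$ again when it reaches $\lambda$ samples.

By Proposition 1, such an arm has $p_i^{\boldsymbol\mu,S^*}\le4C\lambda/T_0$. By (1), pinning lowers the optimum by at most $4BKC\lambda/T_0$. A pinned arm has $h^2\le2\le\Lambda/\lambda$, so we may set $n_{i,t}=\lambda$ for it, which adds at most $m$ to (4). The distribution-independent bound of Theorem 1 then holds with $RT_0+4BKC\lambda T/T_0$ in place of $RdCK$. For the best $T_0$, this is $\tilde O(RK\sqrt{dCT})$.

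### A.4 Proof of Theorem 3

In both parts, the player is given an action $S_0$ that triggers nothing and earns $1/2$. A hidden action $S_1$ triggers every arm. The oracle returns $S_1$ if it is strictly better than $S_0$ on the input, and $S_0$ otherwise.

**(a)** Draw $z$ uniformly from $\{0,1\}^m$. Let $\boldsymbol\mu=z$, and let $S_1$ earn $\mathbb I\{X=z\}$. Until the oracle returns $S_1$, the player receives no information about $z$. An oracle input gives probability above $1/2$ to at most one string. Hence $2^{m-1}$ calls reveal $S_1$ with probability at most $1/2$. If it is not revealed, every round has regret $1/2$.

**(b)** Let $\epsilon=T^{-1/3}/16$ and $n=\lfloor T^{2/3}/4\rfloor$. Draw $z$ uniformly from $\{\frac12\pm4\epsilon\}^m$, let $\boldsymbol\mu=z$, and set
$$r_{S_1}(\boldsymbol\mu')=\big(\tfrac12+\epsilon-\|\boldsymbol\mu'-z\|_1/m\big)_+ .$$
The action $S^{\rm cov}$ triggers every arm and earns $0$. Condition (1) holds with $B=1/m$.

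Let $A$ be the event that the oracle returns $S_1$ before the $(n+1)$-th play of $S^{\rm cov}$. It has the same probability as the event that some query before that play satisfies $\|\boldsymbol\mu'-z\|_1<m\epsilon$, in the process where the oracle always answers $S_0$.

In that process, first replace the outcomes by fair coins, so that the queries are independent of $z$. A successful query must lie on the same side of $1/2$ as $z$ in more than $3m/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. So some query succeeds with probability at most $e^{-m/16}/4$.

The likelihood ratio of the true outcomes with respect to fair coins has second moment at most $(1+64\epsilon^2)^{mn}\le e^{m/16}$. The Cauchy–Schwarz inequality gives $\Pr\{A\}\le1/2$.

Outside $A$, the player either plays $S^{\rm cov}$ at least $n+1$ times or never plays $S_1$. Its regret is then at least $\min\{(n+1)/2,\epsilon T\}=T^{2/3}/16$. No round has negative regret, so the claim follows. ∎

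## B Omitted Proofs in Section 4

### B.1 Preliminaries

We may assume that $T\ge m^{10/3}$, that $T\ge\iota^{10}$, and that the initialization ends before round $T$. Otherwise the trivial bound $RT$ proves Theorem 4. We then have
$$m\rho\le1,\quad \eta\le1,\quad 36L\rho^2\le1,\quad n_0\ge\max\{2\lambda,24\iota\},\quad 2\sqrt{\iota/n_0}\le\rho .$$

**Rewards.** By (1), $|\partial_ir_S(\boldsymbol\mu')|\le Bp_i^{\boldsymbol\mu',S}\le B$ for every $\boldsymbol\mu'$. Since $\partial_ir_S$ is affine in each coordinate on $[0,1]$, we have $|\partial_i\partial_jr_S|\le2B$. These derivatives vanish outside $\tilde S$. Hence, for $x,y\in[0,1]^m$ with $\|x-y\|_\infty\le3\rho$,
$$|r_S(y)-r_S(x)-\langle\nabla r_S(x),y-x\rangle|\le9BK^2\rho^2.\tag{5}$$
Let $S^*$ be optimal for $\boldsymbol\mu$ and put $g^*=\alpha\nabla r_{S^*}(\boldsymbol\mu)$. Then $\|g^*\|_\infty\le B$ and $\|g^*\|_1\le BK$.

**Potential.** Put $\psi(x)=B\rho\cosh x/(1+\rho\cosh x)$. Direct calculation gives $|\phi'|\le B$, $\phi''\le\psi\le|\phi'|+B\rho$, and $\psi(x+y)\le e^{|y|}\psi(x)$. So for $|y|\le1$,
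$$\phi(x+y)\le\phi(x)+\phi'(x)y+\tfrac32\big(|\phi'(x)|+B\rho\big)y^2.\tag{6}$$
Define $\Psi(u)=\sum_{i=1}^m(\phi(u_i)-g_i^*u_i)$. Since $\phi(x)\ge B(|x|-\ln(2/\rho))_+$ and $|g_i^*|\le B$, the $i$-th summand is at least $-|g_i^*|\ln(2/\rho)$. Therefore
$$\Psi(0)\le B,\qquad \Psi(u)\ge-BK\ln(2/\rho)\quad\text{for all }u.\tag{7}$$

**Batches.** Let $\Psi_k$ be the potential and $n_{k,i}$ the number of stored samples of arm $i$ at the start of batch $k$. Define
$$p_{k,i}=\mathbb E_{S\sim Q_k}\,p_i^{\boldsymbol\mu,S},\qquad \gamma_k=\alpha\,\mathrm{opt}_{\boldsymbol\mu}-\mathbb E_{S\sim Q_k}\,r_S(\boldsymbol\mu).$$
Let $\mathbb E_k$ condition on the history up to the end of Step 3 of batch $k$. Let $\mathcal G_k$ be the following event, which is determined by that history.

1. For every arm $i$ and every $n\le n_{k,i}$, the first $n$ stored samples are accurate for $\mu_i$.
2. For every arm $i$, $\sqrt{n_{k,i}-\lambda}\le\sqrt{L\sum_{l<k}p_{l,i}}+\sqrt\iota$.
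3. Every call to $\mathsf{Boot}$ in batch $k$ satisfies Lemma 1 for the vector that equals $\theta^j$ on $H$ and $\boldsymbol\mu$ elsewhere.

By Proposition 1 and Lemma 1, $\Pr\{\mathcal G_k\}=1-O(T^{-3})$.

On $\mathcal G_k$, every heavy arm has $|c_i-\mu_i|\le\rho$. Hence $\Theta$ contains every point within $\ell_\infty$-distance $\rho$ of $(\mu_i)_{i\in H}$, and every point of $\Theta$ is within distance $3\rho$ of it.

An arm that is not heavy either has fewer than $n_0$ samples or has $\min\{\mu_i,1-\mu_i\}\le3\rho$. Two Bernoulli distributions at Hellinger distance $h$ satisfy $|\mu'-\mu|\le2h\sqrt{\min\{\mu,1-\mu\}}+h^2$. Lemma 1 therefore gives $|\tilde\mu_i^j-\mu_i|\le\zeta(n_{k,i})$ for $i\notin H$, where $\zeta$ is the non-increasing function
$$\zeta(n)=\begin{cases}\min\{1,\sqrt{\Lambda/n}\},&n<n_0,\\ \min\{1,\sqrt{\Lambda/n},\ 4\sqrt{\rho\Lambda/n}+\Lambda/n\},&n\ge n_0.\end{cases}$$
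Put $e_k=\sum_{i=1}^mp_{k,i}\,\zeta(n_{k,i})$.

### B.2 Regret of one batch

Fix a batch $k$ and let $\bar g=\frac1J\sum_jg^j$. In this subsection, inner products and norms are taken over the coordinates in $H$.

**Lemma 3.** *On $\mathcal G_k$,*
$$\gamma_k\le\langle g^*-v,\boldsymbol\mu-\bar\theta\rangle-\rho\|\bar g-v\|_1+Be_k+27Rm^2\rho^2 .$$

*Proof.* By Lemma 1, and by (5) applied to $S^*$ at $\boldsymbol\mu$,
$$r_{S^j}(\tilde{\boldsymbol\mu}^j)\ge\alpha\,\mathrm{opt}_{\boldsymbol\mu}+\langle g^*,\theta^j-\boldsymbol\mu\rangle-9BK^2\rho^2-R\rho^2 .$$
Now move from $\tilde{\boldsymbol\mu}^j$ to $\boldsymbol\mu$, using (5) for the heavy coordinates and then (1) for the others:
$$r_{S^j}(\boldsymbol\mu)\ge r_{S^j}(\tilde{\boldsymbol\mu}^j)-\langle g^j,\theta^j-\boldsymbol\mu\rangle-9BK^2\rho^2-B\sum_{i\notin H}p_i^{\boldsymbol\mu,S^j}\zeta(n_{k,i}).$$
Combining the two and averaging over $j$,
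$$\gamma_k\le\langle g^*-v,\boldsymbol\mu-\bar\theta\rangle+\frac1J\sum_j\langle g^j-v,\theta^j-\boldsymbol\mu\rangle+Be_k+19Rm^2\rho^2.\tag{8}$$

Step 2 is online gradient descent [Zinkevich, 2003] with step size $\sigma=2\rho/(B\sqrt J)$. The domain has diameter at most $4\rho\sqrt m$, and the gradients have norm at most $2B\sqrt m$. So for every $\theta'\in\Theta$,
$$\frac1J\sum_j\langle g^j-v,\theta^j-\theta'\rangle\le\frac{16\rho^2m}{2\sigma J}+\frac{4B^2m\sigma}{2}\le8Bm\rho^2 .$$
Choose $\theta_i'=\mu_i-\rho\,\mathrm{sign}(\bar g_i-v_i)$, which defines a point of $\Theta$. The second term of (8) is then at most $8Bm\rho^2-\rho\|\bar g-v\|_1$. ∎

**Lemma 4.** *On $\mathcal G_k$,*
$$\langle g^*-v,\boldsymbol\mu-\bar\theta\rangle\le\frac{\mathbb E_k[\Psi_k-\Psi_{k+1}]}\eta+\frac{5Bm\eta}L+\rho\|\bar g-v\|_1+Be_k+6Bm^2\rho^2 .$$

*Proof.* For $i\in H$, let $N_i$ be the number of observations of arm $i$ in the batch. Under $\mathbb E_k$, it is a sum of independent Bernoulli variables with mean
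$$a_i=Lp_{k,i}+\frac Lk\sum_{l\le k}p_{l,i}\le2L .$$
Since $n_{k,i}-\lambda\ge n_0/2$ and $n_0\ge24\iota$, item 2 of $\mathcal G_k$ gives $L\sum_{l<k}p_{l,i}\ge n_0/4$. With $k\le T/L$, we obtain
$$a_i\ge Lp_{k,i},\qquad a_i\ge5LT^{-1/5}\ge5\ln T,\qquad 5\eta/a_i\le\rho .\tag{9}$$

Given the rounds in which $i$ is triggered, its observed outcomes are independent with mean $\mu_i$. Hence
$$|\mathbb E_kY_i-\mu_i|\le\Pr\{N_i=0\}\le e^{-a_i}\le T^{-5},$$
and
$$\mathbb E_k(Y_i-\mu_i)^2\le\mathbb E_k\frac1{N_i+1}=\int_0^1\mathbb E_k\,x^{N_i}\,dx\le\int_0^1e^{-a_i(1-x)}dx\le\frac1{a_i}.$$
It follows that $\mathbb E_k(Y_i-\bar\theta_i)^2\le2/a_i+18\rho^2\le3/a_i$. Applying (6) to the update in Step 5 and taking expectations,
$$\langle g^*-v,\boldsymbol\mu-\bar\theta\rangle\le\frac{\mathbb E_k[\Psi_k-\Psi_{k+1}]}\eta+5\eta\sum_{i\in H}\frac{|v_i|+B\rho}{a_i}+2BmT^{-5}.\tag{10}$$

We have $|g_i^j|\le Bp_i^{\tilde{\boldsymbol\mu}^j,S^j}$. Using (2) and averaging over $j$ gives $|\bar g_i|\le B(p_{k,i}+3K\rho+e_k)$. Thus
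$$|v_i|+B\rho\le Bp_{k,i}+|\bar g_i-v_i|+B(4K\rho+e_k).$$
Use $a_i\ge Lp_{k,i}$ for the first summand, and $5\eta/a_i\le\rho$ for the other two. The middle term of (10) is then at most
$$\frac{5Bm\eta}L+\rho\|\bar g-v\|_1+4BmK\rho^2+Bm\rho\,e_k .$$
Since $m\rho\le1$, the lemma follows. ∎

### B.3 Proof of Theorem 4

Adding Lemmas 3 and 4 cancels the terms $\rho\|\bar g-v\|_1$. On $\mathcal G_k$,
$$\gamma_k\le\frac{\mathbb E_k[\Psi_k-\Psi_{k+1}]}\eta+\frac{5Bm\eta}L+2Be_k+33Rm^2\rho^2.\tag{11}$$
We always have $\gamma_k\le R$ and $|\Psi_{k+1}-\Psi_k|\le2Bm\eta$. So outside $\mathcal G_k$, inequality (11) holds with an extra term $3Rm$, whose expected contribution is $O(RmT^{-3})$.

We next bound the sum of the $e_k$. The quantity $Lp_{k,i}$ is the conditional expectation of the number of samples of arm $i$ stored in batch $k$. When the $n$-th sample of an arm is stored, that arm had at least $n-L$ samples at the start of the batch. Since $\zeta$ is non-increasing and at most $1$,
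$$L\,\mathbb E\sum_ke_k\le m\Big(L+\sum_{n=1}^T\zeta(n)\Big)=O\Big(m\big(L+\sqrt{\Lambda n_0}+\sqrt{\Lambda\rho T}+\Lambda\ln T\big)\Big)=\tilde O(m^2T^{2/5}).$$

Let $M\le T/L$ be the number of complete batches, which is deterministic. Sum (11) and apply (7). For every $k\le M$,
$$L\,\mathbb E\sum_{l\le k}\gamma_l\le U:=\frac{LB}\eta\big(1+K\ln(2/\rho)\big)+\frac{5Bm\eta T}L+\tilde O(Rm^2T^{2/5}).$$
By the choice of $\eta$,
$$U=O\big(B\sqrt{mKT}\ln T\big)+\tilde O(Rm^2T^{2/5}).$$

The first halves of the batches have total regret at most $U$. The second half of batch $k$ has regret $\frac Lk\,\mathbb E\sum_{l\le k}\gamma_l\le U/k$. Adding the initialization and one incomplete batch,
$$\mathrm{Reg}\le(2+\ln T)\,U+R\lceil4C\lambda\rceil+2RL,$$
which is the stated bound.

Finally, there are $O(T^{4/5})$ batches, each with $J=O(T^{3/5})$ calls to $\mathsf{Boot}$. Each of these makes $\tilde O(T^{6/5}/\beta)$ oracle calls, for a total of $\tilde O(T^{13/5}/\beta)$. ∎
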